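\documentclass{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{convention}[theorem]{Convention}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lip}{\mathrm{Lip}}

\begin{document}

\title{Saturation on sets of positive measure for Banach space valued neural network operators with an algebraic sigmoid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Here we determine how fast the neural network operators generated by the sigmoid $x/(1+x^{2m})^{1/(2m)}$ can converge, on a set of positive measure, to a nonconstant continuous function with values in a Banach space. For a nonincreasing sequence $\varepsilon_n$, the pointwise rate $O(n^{-2m}\varepsilon_n)$ is possible if and only if $\sum \log(1/\varepsilon_n)/(n\log^2 n)$ converges. When the series diverges, this rate on any set of positive measure makes the function constant on the whole interval. When it converges, a dense set of functions attains the rate almost everywhere. On a set of second category the rate $o(n^{-2m})$ already forces a constant. No smoothness is assumed.
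\end{abstract}

\section{Introduction}

Anastassiou \cite{An}, continuing a line of work on sigmoidal operators that includes \cite{CC}, introduced the operators $A_n$ on $C([a,b],X)$ generated by an algebraic sigmoid with a parameter $m\in\mathbb N$. Here $X$ is a Banach space. He proved ordinary, fractional and iterated fractional Jackson type inequalities for them. At a point where $f$ is very flat, the local terms of these inequalities are very small. There remains a term which comes from the algebraic tail of the sigmoid and involves the values of $f$ on the whole interval. Its true size is at most of order $n^{-2m}$.

We ask whether that term can cancel. Can the distant values of a nonconstant function be arranged so that $A_n(f,x)$ converges faster than $n^{-2m}$ at many points, and if so, how much faster? The question is specific to the algebraic tail. For the logistic or hyperbolic tangent sigmoid, the error is exponentially small wherever $f$ is locally constant.

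Saturation and local inverse theorems for related operators can be found in \cite{CV} and \cite{BV}. The results of this kind known to us assume a rate on an interval and draw a conclusion on that same interval. We assume a pointwise rate on an arbitrary set of positive measure and draw a conclusion on all of $[a,b]$. For $1\ge\varepsilon_1\ge\varepsilon_2\ge\dots>0$ and $X\ne\{0\}$, we prove that a nonconstant $f\in C([a,b],X)$ with
\begin{equation}\label{rate}
\|A_n(f,x)-f(x)\|=O(n^{-2m}\varepsilon_n)
\end{equation}
on a set of positive measure exists if and only if
\begin{equation}\label{series}
\sum_{n\ge2}\frac{\log(1/\varepsilon_n)}{n\log^2n}<\infty .
\end{equation}
The constant in (\ref{rate}) may depend on $x$. This is the content of Theorems \ref{unique} and \ref{exist}. Theorem \ref{category} shows that the answer for Baire category is different.

The closest earlier work concerns Riesz potentials. M.~Riesz \cite{Ri} showed that a nonzero function and its potential cannot both vanish on an open set. Havin obtained a version for sets of positive length under a H\"older condition, see \cite{HJ}. Beliaev and Havin \cite{BH}, adapting a correction scheme of Bourgain and Wolff \cite{BW}, showed that some such condition is needed. Those results do not apply here. Our $f$ is merely continuous, $A_n$ sees only its samples, and the issue is a rate of convergence.

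We borrow several ideas. The extension to the half plane is Weinstein's axially symmetric potential theory \cite{We}, see also \cite{CS}; it was recently applied to sums of radicals in \cite{BK}. We combine it with the similarity principle \cite{Ve}. Correcting a function inside small gaps is in the spirit of \cite{BW,BH}. The weight in (\ref{series}) and the associated doubly exponential scales occur in the work of Lyubarskii and Malinnikova \cite{LM} on harmonic functions of logarithmic growth.

The algebraic sigmoid is used in two further ways. Its branch points let us recover differences of samples from the size of the error. Its analyticity at infinity, together with the partition of unity proved in \cite{An}, gives corrections of exactly the size that the lower bound permits.

\section{Basics}

Fix $m\in\mathbb N$ and $a<b$, and put $p=2m+1$. The generator and the density are
\[
\varphi(u)=\frac{u}{(1+u^{2m})^{1/(2m)}},\qquad
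\Phi(u)=\frac14\,[\varphi(u+1)-\varphi(u-1)],
\]
and for large $n$ the operators are
\[
A_n^*(f,x)=\sum_{k=\lceil na\rceil}^{\lfloor nb\rfloor}f\Big(\frac kn\Big)\Phi(nx-k),\qquad
A_n(f,x)=\frac{A_n^*(f,x)}{A_n^*(1,x)} .
\]
The letters $c,C$ denote positive constants independent of $n$. The function $\Phi$ is even and positive, and by \cite[Theorems 1 and 5]{An}
\begin{equation}\label{pu}
\sum_{k\in\Z}\Phi(u-k)=1\quad(u\in\R),\qquad c\le A_n^*(1,x)\le1\quad(a\le x\le b).
\end{equation}
We have $\varphi'(u)=|u|^{-p}(1+u^{-2m})^{-p/(2m)}$ and $\Phi(u)=\frac14\int_{-1}^1\varphi'(u+t)\,dt$. So for $|u|>2$ the function $|u|^p\Phi(u)$ is a convergent power series in $u^{-2}$ with constant term $\frac12$. Therefore
\begin{equation}\label{tail}
\Phi(u)\le C|u|^{-p},\qquad \big|2\Phi(u)-|u|^{-p}\big|\le C|u|^{-p-2}\qquad(u\neq0),
\end{equation}
and $A_n^*(1,x)=1+O(n^{-2m})$ uniformly on compact subsets of $(a,b)$.

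We write $z=u+iy$ and $P_y(u)=y/(\pi(u^2+y^2))$.

\begin{definition}
A function $F(u+iy)$, even in $y$, is called axial if $F(u+i|\mathbf y|)$ is a harmonic function of $(u,\mathbf y)\in\R\times\R^{p+1}$. For $y>0$ this means $\dv(y^p\nabla F)=0$.
\end{definition}

The Newtonian kernel $|z|^{-p}$ is axial for $z\ne0$. Let $R_l$ be the Gegenbauer polynomial of degree $l$ and index $p/2$, normalized by $R_l(1)=1$, so that $|R_l|\le1$ on $[-1,1]$. A bounded axial function in $|z|<\rho$ has the zonal expansion $\sum a_l|z|^lR_l(u/|z|)$, with $|a_l|\le C(l+1)^C\rho^{-l}\sup|F|$. Its restriction to the real axis extends to the holomorphic function $F^\circ(\zeta)=\sum a_l\zeta^l$. Hence, for fixed $\rho'<\rho$,
\begin{equation}\label{trace}
\sup_{|\zeta|\le\rho'}|F^\circ|\le C\sup_{|z|<\rho}|F|,\qquad
\sup_{|z|\le\rho'}|F|\le C\sup_{|\zeta|<\rho}|F^\circ| .
\end{equation}

For even $l$, the function $|z|^{-p-l}R_l(u/|z|)$ is a constant multiple of $\partial_u^l|z|^{-p}$. Thus
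\[
K(z)=\frac12\sum_{j\ge0}\binom{-p/(2m)}{j}|z|^{-p-2mj}R_{2mj}(u/|z|)
\]
is axial in $|z|>1$, and it equals $\frac12\varphi'$ at the real points of that region. The terms with $j\ge1$ integrate to zero in $u$, so
\begin{equation}\label{Kint}
\int_\R K(u+iy)\,du=\mathrm{const}\cdot y^{-2m}\qquad(y>1).
\end{equation}
At infinity $K(z)=\frac12|z|^{-p}+O(|z|^{-p-2})$, and this relation may be differentiated. We fix an integer $H\ge5$ such that
\begin{equation}\label{H}
\tfrac14|z|^{-p}\le K(z)\le|z|^{-p},\qquad 0<3K(3z)\le\tfrac14K(z)\qquad(|z|\ge H),
\end{equation}
and we put $r=2H$.

\begin{convention}\label{conv}
In the rest of this section $f\in C([a,b],\R)$ is nonconstant and $|f|\le1$. We fix compact intervals $I,I'$ with $I\subset\operatorname{int}I'$ and $I'\subset(a,b)$, and we take $n$ large.
\end{convention}

We shall compare $A_n$ with $A_{3n}$. For $\lambda\in\{1,3\}$ and a function $g$ on $[a,b]$, consider the step function
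\[
s_\lambda[g](t)=\frac12\sum_{k:\ k/(\lambda n)\in[a,b]}g\Big(\frac{k}{\lambda n}\Big)\one_{[k-1,k+1)}(\lambda t).
\]
Then
\begin{equation}\label{convol}
A_{\lambda n}^*\Big(g,\frac un\Big)=\int_\R\frac\lambda2\,\varphi'(\lambda(u-t))\,s_\lambda[g](t)\,dt .
\end{equation}

\begin{definition}
For $y\ge H$ we set
\begin{equation}\label{U}
U[g](z)=\int_\R\big\{K(z-t)s_1[g](t)-3K(3(z-t))s_3[g](t)\big\}\,dt,
\end{equation}
\[
v=\frac{U[f]}{U[1]},\qquad h=y^{2m}U[1],\qquad L=\log\big(n^{2m}y^{1-2m}|\nabla v|\big).
\]
All these functions depend on $n$.
\end{definition}

\begin{lemma}\label{elem}
i) The function $U[1]$ is comparable with $\int|z-t|^{-p}s_1[1](t)\,dt$, and
\[
|\nabla v|+|\nabla\log h|\le C/y,\qquad L(z)\le 2m\log(n/y)+C .
\]

ii) If $u\in nI'$, then $|\nabla\log h|\le C/n$.

iii) For every $z_0$ in a dense subset of the upper half plane, $L(nz_0)$ has a finite limit as $n\to\infty$.
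\end{lemma}

\begin{proof}
i) The support of $s_3[1]$ lies in that of $s_1[1]$, so $s_3[1]\le2s_1[1]$. The first claim now follows from (\ref{H}). The others follow from it and from $|\nabla K|\le C|z|^{-p-1}$.

ii) For $y\ge n$ use i). For $y\le n$ we have $h\ge c$ by i). If both $s_\lambda[1]$ were identically $1$, then $h$ would be constant by (\ref{Kint}). They differ from $1$ only where $|t-u|\ge cn$. Hence $|\nabla h|\le Cy^{2m-1}n^{-2m}\le C/n$.

iii) By dominated convergence, $z\mapsto v(nz)$ converges, together with its gradient, to
\[
V(z)=\int_a^bf(t)|z-t|^{-p}dt\Big/\int_a^b|z-t|^{-p}dt .
\]
This function is real analytic and has boundary values $f$ on $(a,b)$. So it is not constant, and $\nabla V\ne0$ on a dense set. There $L(nz)\to\log(y^{1-2m}|\nabla V(z)|)$.
\end{proof}

The next theorem is the source of the exponent $2m$. It says that $L$ behaves like a subharmonic function, with a bounded loss even when $y/y'$ is very large.

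\begin{theorem}\label{sub}
For $H\le y'<y$ it holds
\begin{equation}\label{subm}
L(u+iy)\le\int_\R P_{y-y'}(u-t)L(t+iy')\,dt+C+C\rho\log\frac y{y'} ,
\end{equation}
with $\rho=1$. If $u\in nI$ and $y\le n$, it holds with $\rho=y/n$.
\end{theorem}

\begin{proof}
Since $v$ is a quotient of axial functions, $\dv(y^{1-2m}h^2\nabla v)=0$. That is,
\[
\Delta v=-B\cdot\nabla v,\qquad B=2\nabla\log h-\Big(0,\frac{2m-1}y\Big).
\]
Let $e=(e_1,e_2)=\nabla v/|\nabla v|$, with $e=0$ at critical points. The function $F=v_u-iv_y$ is not identically zero, by Lemma \ref{elem} iii). It satisfies $\bar\partial F=qF$ with $q=-\frac12(B\cdot e)(e_1+ie_2)$, which is bounded. By the similarity principle, locally $F=e^\psi F_0$, where $\psi$ is continuous, $\bar\partial\psi=q$ and $F_0$ is holomorphic. So, in the sense of distributions,
\[
\Delta\log|F|\ge4\operatorname{Re}\partial q=-\dv((B\cdot e)e).
\]
It follows that $\Delta L\ge-\dv W$, where $W=(B\cdot e)e+(0,(2m-1)/y)$. We have $|W|\le C/y$. The vertical component of $W$ has the better lower bound
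\begin{equation}\label{W2}
W_2=\frac{2m-1}y(1-e_2^2)+2(\nabla\log h\cdot e)e_2\ge-2|\nabla\log h| .
\end{equation}

Put $d=y-y'$, and write the points of the half plane above height $y'$ as $\zeta=u+t+i(y'+s)$, $s>0$. The Green function of this half plane with pole $z=u+iy$ is
\[
g=\frac1{4\pi}\log\frac{t^2+(d+s)^2}{t^2+(d-s)^2}.
\]
Let $Q(z)=\iint W(\zeta)\cdot\nabla_\zeta g\,dt\,ds$, so that $\Delta Q=\dv W$. The region $s\ge d/2$ contributes $O(1)$ to $Q$, because $\iint_{s\ge d/2}s^{-1}|\nabla g|$ is finite and independent of $d$. For $0<s<d/2$ we have
\[
|g_t|\le\frac{Cs}{t^2+d^2},\qquad 0<g_s\le\frac{Cd}{t^2+d^2}.
\]
In this strip $W_1g_t$ therefore contributes $O(1)$, and $W_2g_s$ contributes $O(\log(y/y'))$. Thus $|Q|\le C+C\log(y/y')$. Also $Q$ is continuous, and it tends to $0$ as $d\to0$ since $|W|\le C/(y'+s)$.

So $L+Q$ is subharmonic, it is bounded above by $O(\log|z|)$ at infinity, and its boundary values are those of $L$. By the Phragm\'en--Lindel\"of principle it is majorized by the Poisson integral in (\ref{subm}). This proves the claim with $\rho=1$.

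Now let $u\in nI$ and $y\le n$. Only a lower bound for $Q$ is needed, and $g_s>0$ in the strip, so we may use (\ref{W2}) there. By Lemma \ref{elem} ii), the integral of $W_2g_s$ over the part of the strip above $nI'$ is at least $-Cd/n\ge-C$. In the other part $|t|\ge cn$, and the integral is at least $-C(d/n)\log(y/y')$.
\end{proof}

It remains to connect $v$ with the error of approximation.

\begin{notation}
For an integer $k\in nI'$ let
\[
c_k=\frac12\Big[f\Big(\frac kn\Big)+f\Big(\frac{k+1}n\Big)\Big],\qquad \sigma_\lambda=s_\lambda[f-c_k],
\]
\[
N_k(u)=A_n^*\Big(f-c_k,\frac un\Big)-A_{3n}^*\Big(f-c_k,\frac un\Big).
\]
For $R\in\{r,10r\}$ let $U_{k,R}$ be the integral (\ref{U}) for $g=f-c_k$, taken over $|t-k|>2R$ only. It is axial in $|z-k|<2R-1$. Put
\[
M_R(k)=\sup_{|t-k|\le2R}\big(|\sigma_1(t)|+|\sigma_3(t)|\big)+\sup_{|z-k|\le R}|U_{k,R}(z)| .
\]
\end{notation}

Clearly $M_r(k)\le CM_{10r}(k)$ and $M_{10r}(k)\le C$. Writing $f-c_k=(f-f(x))+(f(x)-c_k)$, we find for $x\in I$ and $k=\lfloor nx\rfloor$ that
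\begin{equation}\label{Nerr}
|N_k(nx)|\le\sum_{\lambda=1,3}|A_{\lambda n}(f,x)-f(x)|+Cn^{-2m}|f(x)-c_k| .
\end{equation}

We use the two constants theorem in the following standard form. Let $D\supset[0,1]$ be a domain and let $D_0\subset D$ be compact. There is $\theta>0$ such that, if $F$ is holomorphic with $|F|\le M$ in $D$, and $|F|\le\epsilon\le M$ on a subset of $[0,1]$ of measure at least $\frac12$, then $|F|\le\epsilon^\theta M^{1-\theta}$ on $D_0$. By the three circles theorem, the same holds for analytic continuation along a fixed chain of discs.

\begin{lemma}\label{local}
There is $\theta\in(0,1)$ such that, if $|N_k|\le\epsilon$ on a subset of $[k,k+1)$ of measure at least $\frac12$, then
\[
M_r(k)\le C\epsilon^\theta M_{10r}(k)^{1-\theta}.
\]
\end{lemma}

\begin{proof}
Translate so that $k=0$, and put $M=M_{10r}(0)$. We may assume $\epsilon\le M$. The exponent $\theta$ will be decreased finitely many times. By (\ref{convol}), for real $|u|<9r$,
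\begin{equation}\label{dec}
N_0(u)=U_{0,10r}^\circ(u)+\frac12\sum_{|j|\le20r}d_j\varphi(u-j)-\frac12\sum_{|j|\le60r}d_j'\varphi(3u-j).
\end{equation}
Here $d_j,d_j'=O(M)$ are the jumps of $\sigma_1,\sigma_3$ after truncation to $[-20r,20r]$. By (\ref{trace}), the first term is holomorphic and $O(M)$ in the disc $|u|<9r$.

The other terms branch at the points $j+\omega$ and $(j+\omega)/3$, where $\omega^{2m}=-1$. No two terms share a branch point. Indeed, a coincidence would give $|\omega-l|=1$ or $|3\omega-l|=1$ for some such $\omega$ and some integer $l\ne0$. In the first case $2\operatorname{Re}\omega=l=\pm1$, so $\omega^6=1$ and $\omega^{2m}\ne-1$. In the second case $2\operatorname{Re}\omega=(8+l^2)/(3l)$ is a rational algebraic integer of modulus strictly between $1$ and $2$, which is impossible.

Along any fixed path in $|u|<9r$ which starts at $0$ and avoids the branch points, the continuation of $N_0$ is $O(\epsilon^\theta M^{1-\theta})$. A small loop around one branch point multiplies exactly one term of (\ref{dec}) by $e^{-i\pi/m}\neq1$. Subtracting the two continuations isolates the coefficient of that term. Hence all jumps of $\sigma_1$ and $\sigma_3$ in $[-8r,8r]$ are $O(\epsilon^\theta M^{1-\theta})$.

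By the definition of the step functions,
\[
0=\sigma_1(0)=\sigma_3(0)-\sigma_3(\tfrac13)+\sigma_3(\tfrac23).
\]
This identity is the reason for using $3n$ and not $2n$. It shows that $\sigma_1$ and $\sigma_3$ themselves are $O(\epsilon^\theta M^{1-\theta})$ on $[-2r,2r]$.

On $[0,1]$ the difference $N_0-U_{0,r}^\circ$ involves only these values of $\sigma_1$ and $\sigma_3$. So $U^\circ_{0,r}=O(\epsilon^\theta M^{1-\theta})$ on the given set. Moreover $U_{0,r}=O(M)$ in $|z|\le2r-2$, and hence $U_{0,r}^\circ=O(M)$ in $|\zeta|\le2r-3$. The two constants theorem gives $U_{0,r}^\circ=O(\epsilon^\theta M^{1-\theta})$ in $|\zeta|\le3r/2$, with a smaller $\theta$. The second inequality of (\ref{trace}) completes the proof.
\end{proof}

\begin{lemma}\label{grow}
If $\lfloor u\rfloor\in nI'$, then $|\nabla v(u+iH)|\le CM_r(\lfloor u\rfloor)$. If $\dist(k,nI)\le1$, then
\[
M_{10r}(k)\le C\max_{|j-k|\le20r}M_r(j)+C\sup_{|u-k|\le10r,\ H\le y\le10r}|\nabla v(u+iy)| .
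\]
\end{lemma}

\begin{proof}
At the points involved with $H\le y\le10r$, the function $U[1]$ is comparable with $1$ and has bounded gradient, and
\begin{equation}\label{vc}
v-c_k=U[f-c_k]/U[1].
\end{equation}
For the first claim take $k=\lfloor u\rfloor$. Split $U[f-c_k]$ into $U_{k,r}$ and the integral over $|t-k|\le2r$. At $u+iH$ both parts and their gradients are $O(M_r(k))$. For $U_{k,r}$ this is the interior gradient estimate for harmonic functions.

For the second claim, call the maximum $\mu$. Since $|c_{j+1}-c_j|\le M_r(j)$, we have $c_j-c_k=O(\mu)$ for $|j-k|\le20r$. So $\sigma_1,\sigma_3=O(\mu)$ on $|t-k|\le20r$. Let $|u-k|\le10r$. For $0\le y\le H$ we get
\[
U_{k,10r}(z)=U_{\lfloor u\rfloor,r}(z)+O(\mu)=O(\mu).
\]
For $H\le y\le10r$ we have $U_{k,10r}=U[f-c_k]+O(\mu)$. By (\ref{vc}), $v-c_k=O(\mu)$ at height $H$. Integrate $\nabla v$ vertically from that height and use (\ref{vc}) again.
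\end{proof}

Lemma \ref{local} loses a power of $\epsilon$, which we cannot afford. The following theorem removes this loss away from the cells where information is missing.

\begin{theorem}\label{transfer}
Let $E\subset I$ be compact and $n^{-p}\le\epsilon\le1$. Suppose that $|N_{\lfloor u\rfloor}(u)|\le\epsilon$ for $u\in nE$. Let $\mathcal B$ be the union of those cells $[k,k+1)$, $k\in\Z$, in which $nE$ has measure less than $\frac12$. Then, for $u\in nI$,
\begin{equation}\label{tr1}
\log M_r(\lfloor u\rfloor)\le\log\epsilon+C+C(P_1*\one_{\mathcal B})(u)\log n,
\end{equation}
\begin{equation}\label{tr2}
L(u+iH)\le\log(n^{2m}\epsilon)+C+C(P_1*\one_{\mathcal B})(u)\log n .
\end{equation}
\end{theorem}

\begin{proof}
Let $\xi(t)=\log^+(M_r(\lfloor t\rfloor)/\epsilon)$ if $\lfloor t\rfloor\in nI'$, and $\xi(t)=\log(1/\epsilon)$ otherwise. Then $0\le\xi\le C\log n$. By Lemmas \ref{grow} and \ref{elem},
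\[
\log|\nabla v(t+iH)|\le\log\epsilon+\xi(t)+C\qquad(t\in\R).
\]
Theorem \ref{sub}, with $\rho=1$, gives $\log|\nabla v(u+iy)|\le\log\epsilon+(P_{y-H}*\xi)(u)+C$ for $H\le y\le10r$, where $P_0*\xi=\xi$. We insert this into Lemma \ref{grow} and then apply Lemma \ref{local}. For $t\notin\mathcal B$ we obtain
\begin{equation}\label{loop}
\xi(t)\le C+(1-\theta)\sup\{(P_d*\xi)(u):\ |u-t|\le21r,\ 0\le d\le10r\}.
\end{equation}

Fix a constant $Y\ge1$ so large that $P_{Y+d}(s+s')\le(1+\theta)P_Y(s)$ for all real $s$, all $|s'|\le21r$ and all $0\le d\le10r$. Put
\[
\beta=1+(P_Y*\one_{\mathcal B})\log n,\qquad \Gamma=\sup(\xi/\beta)<\infty .
\]
On $\mathcal B$ we have $\beta\ge c\log n$, so $\xi/\beta\le C$. Off $\mathcal B$ the supremum in (\ref{loop}) is at most $(1+\theta)\Gamma\beta(t)$, so $\xi/\beta\le C+(1-\theta^2)\Gamma$. Therefore $\Gamma\le C$. Since $P_Y\le YP_1$, this proves (\ref{tr1}). Then (\ref{tr2}) follows from Lemma \ref{grow}.
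\end{proof}

\section{Main Results}

The operators $A_n$ commute with real linear functionals on $X$. If $f$ is nonconstant, so is its composition with a suitable bounded functional. Hence the lower bounds in the next two theorems need only be proved for $f$ as in Convention \ref{conv}.

If a continuous function $g$ is constant near $x$, we put
\[
\Lambda g(x)=\int_a^b\frac{g(t)-g(x)}{|t-x|^{p}}\,dt .
\]
We begin with intervals and Baire category.

\begin{theorem}\label{category}
Let $f\in C([a,b],X)$ be nonconstant. Then

i) on every open interval where $f$ is constant,
\[
n^{2m}(A_n(f,x)-f(x))\to\tfrac12\Lambda f(x),
\]
and the limit has only isolated zeros in that interval;

ii) the set of $x$ with $\|A_n(f,x)-f(x)\|=o(n^{-2m})$ is of first category.
\end{theorem}

\begin{proof}
i) The limit follows from (\ref{tail}) and the convergence of Riemann sums. Fix $x_0$ in the interval and let $g(t)=(f(t)-f(x_0))\operatorname{sgn}(t-x_0)$. As $p$ is odd, $\Lambda f(x)=\int_a^bg(t)(t-x)^{-p}dt$ on the interval. Up to a constant factor, this is the derivative of order $2m$ of the Cauchy transform of $g$. If its zeros accumulated inside the interval, the Cauchy transform would be a polynomial vanishing at infinity. Then $g=0$, a contradiction.

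ii) The set is covered by the closed sets on which $|A_n(f,x)-f(x)|\le ln^{-2m}$ for all $n\ge l$, where $l$ is a large integer. Their boundaries are nowhere dense. If the set is of second category, one of these closed sets therefore contains a compact interval $I\subset(a,b)$ with uncountably many points of the set in its interior.

By (\ref{Nerr}), Theorem \ref{transfer} applies with $E=I$ and $\epsilon=Cn^{-2m}$. When $k/n$ stays in a compact subset of $\operatorname{int}I$, we have $(P_1*\one_{\mathcal B})(k)=O(1/n)$. So (\ref{tr1}) gives $|c_{k+1}-c_k|\le Cn^{-2m}$. Summing over $O(n)$ values of $k$ and letting $n\to\infty$, we see that $f$ is constant on $I$. This contradicts i).
\end{proof}

From now on $1\ge\varepsilon_1\ge\varepsilon_2\ge\dots>0$ and $n_j=3^{2^j}$, so that $n_{j+1}=n_j^2$. The sum of $1/(n\log^2n)$ over $n_j\le n<n_{j+1}$ is comparable with $2^{-j}$. Hence (\ref{series}) is equivalent to
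\begin{equation}\label{series2}
\sum_j2^{-j}\log(1/\varepsilon_{n_j})<\infty .
\end{equation}

Our uniqueness theorem follows.

\begin{theorem}\label{unique}
Let $f\in C([a,b],X)$ satisfy (\ref{rate}) at every point of a set of positive measure. If the series in (\ref{series}) diverges, then $f$ is constant on $[a,b]$.
\end{theorem}

\begin{proof}
Let $f$ be as in Convention \ref{conv}. We shall derive (\ref{series2}). There is a compact set $E\subset(a,b)$ of positive measure on which (\ref{rate}) holds uniformly. Choose $I\supset E$.

\emph{Step 1: the hypothesis of Theorem \ref{transfer}.}
Let $S_n(x)$ denote the number $c_{\lfloor nx\rfloor}$ formed at level $n$. By (\ref{Nerr}), $|N_{\lfloor u\rfloor}(u)|\le Cn^{-2m}$ on $nE$. Let $x$ be a density point of $E$. For all large $n$, Lemma \ref{local} applies to $k=\lfloor nx\rfloor$ and gives
\[
|S_{3n}(x)-S_n(x)|=|\sigma_3(nx)|\le Cn^{-\theta}.
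\]
By continuity $S_{3^in}(x)\to f(x)$ as $i\to\infty$. Hence $|f(x)-S_n(x)|\le Cn^{-\theta}$ for all large $n$. We replace $E$ by a compact subset of positive measure on which this holds uniformly. By (\ref{Nerr}) again, Theorem \ref{transfer} now applies for all large $n$, with
\[
\epsilon=Cn^{-2m}e^{-w(n)},\qquad w(n)=\min\{\log(1/\varepsilon_n),\ \theta\log n\}.
\]

\emph{Step 2: a random walk which does not depend on $n$.}
Let $\delta(x+iy)=(P_y*\one_{\R\setminus E})(x)$. There is a constant $c_0\in(0,\frac12)$ such that
\begin{equation}\label{bad}
nx\in\mathcal B\quad\Longrightarrow\quad\delta\Big(x+i\,\frac{H-1}n\Big)\ge c_0 .
\end{equation}
Also $\delta(x+iy)\ge\frac12$ whenever $x\notin I$. The open set where $\delta<c_0/2$ and $y<1$ is nonempty, since $E$ has a density point. Choose in it a point $z_0=x_0+iy_0$ as in Lemma \ref{elem} iii).

Take $j_0\ge1$ with $H/n_{j_0}<y_0$. List the numbers $H/n_j$ and $(H-1)/n_j$, $j\ge j_0$, in decreasing order as $y_1>y_2>\cdots$. Let $x_0,x_1,\dots$ be the random walk whose steps $x_{l+1}-x_l$ are independent, with densities $P_{y_l-y_{l+1}}$. Put $z_l=x_l+iy_l$. By the semigroup property of the Poisson kernel, $\delta(z_l)$ is a nonnegative martingale. If $\tau$ is the first $l$ with $\delta(z_l)\ge c_0$, the maximal inequality gives
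\[
\mathbb P(\tau=\infty)\ge\tfrac12 .
\]
Let $\pi_j$ be the probability of stopping at one of the two heights belonging to $n_j$. Then $\sum\pi_j\le1$.

\emph{Step 3: optional stopping.}
Let $n=n_J$ with $J$ large, and let $l^*\le2J$ be the index with $y_{l^*}=H/n$. Put $L_l=L(nz_l)$ for $l\le l^*$. These random variables are bounded above. Before time $\tau$ the walk stays in $I$, and the numbers $y_l\log(y_l/y_{l+1})$ are bounded. So the second case of Theorem \ref{sub} gives
\[
L_l\le\mathbb E(L_{l+1}\mid x_0,\dots,x_l)+C\qquad\text{on }\{\tau>l\},\quad l<l^* .
\]
By the choice of $z_0$ we get
\[
-C\le L_0\le\mathbb E\,L_{\min(\tau,l^*)}+CJ .
\]
If $\tau\le l^*$ and $y_\tau$ belongs to $n_j$, then $L_\tau\le C2^j$ by Lemma \ref{elem} i). If $\tau>l^*$, we use (\ref{tr2}). The next step of the rescaled walk $nx_l$ has density $P_1$, so by (\ref{bad})
\[
L_{l^*}\le-w(n_J)+C+C2^J\,\mathbb P(\tau=l^*+1\mid x_0,\dots,x_{l^*}).
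\]
Taking expectations, we arrive at
\[
\tfrac12w(n_J)\le CJ+C\sum_{j\le J}2^j\pi_j .
\]
Multiply by $2^{-J}$ and sum over $J$. Since $\sum\pi_j\le1$, we get $\sum2^{-J}w(n_J)<\infty$. But $2^{-J}\theta\log n_J=\theta\log3$ does not tend to zero. So $w(n_J)=\log(1/\varepsilon_{n_J})$ for all large $J$, and (\ref{series2}) follows.
\end{proof}

For the converse we need a periodic function, supported in small gaps, whose potential is almost $1$ away from the gaps. Below, $\|\cdot\|_{\Lip}$ denotes the larger of the supremum norm and the Lipschitz constant.

\begin{lemma}\label{runge}
Let $0<\eta<\frac16$ and $D\in\mathbb N$. There is a $1$-periodic function $\Pi$, vanishing where $\dist(t,\Z)\ge\eta$, such that $\|\Pi\|_{\Lip}\le C^D\eta^{-2}$ and
\[
\Big|\int_\R\frac{\Pi(t)}{|u-t|^p}\,dt-1\Big|\le C\eta^{-p-1}e^{-c\eta D}\qquad\text{if }\dist(u,\Z)\ge3\eta .
\]
The constants depend only on $m$.
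\end{lemma}

\begin{proof}
The even function $\Psi(s)=|s|^{-p}\Phi(1/s)$ is real analytic on all of $\R$. At $s=0$ this is the expansion stated before (\ref{tail}). Since $\Phi$ is analytic at $0$, the function $\Psi$ extends to a bounded holomorphic function in a strip $|\operatorname{Im}s|<c$.

Let $q(s)=\sum q_ks^k$ be the polynomial of degree at most $D$ of best uniform approximation to $\Psi(s/(2\eta))$ on $[-1,1]$. It is even and bounded by $C$ on $[-1,1]$, so $|q_k|\le C^D$. By Bernstein's theorem on analytic functions, the error is at most $\kappa=C\eta^{-1}e^{-c\eta D}$. Therefore
\[
\Theta(u):=\sum_kq_k(2\eta)^k|u|^{-p-k}
\quad\text{satisfies}\quad|\Theta(u)-\Phi(u)|\le\kappa|u|^{-p}\quad(|u|\ge2\eta).
\]
The partition of unity (\ref{pu}) gives
\begin{equation}\label{Theta}
\sum_{l\in\Z}\Theta(u-l)=1+O(\kappa\eta^{-p})\qquad\text{if }\dist(u,\Z)\ge2\eta .
\end{equation}

Let $\psi$ be the convolution of $D+2$ uniform probability densities on $|t|\le\eta/(D+2)$. It is supported in $[-\eta,\eta]$, and $\|\psi^{(k)}\|_\infty\le((D+2)/\eta)^{k+1}$ for $k\le D+1$. Let $\Pi$ be the periodization of
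\[
\sum_kq_k(2\eta)^k\frac{(p-1)!}{(p-1+k)!}\,\psi^{(k)} .
\]
The quotient of factorials is at most $1/k!$, which gives the bound for $\|\Pi\|_{\Lip}$. Only even $k$ occur, so integration by parts gives
\[
\int_\R\Pi(t)|u-t|^{-p}dt=\int\psi(t)\sum_{l\in\Z}\Theta(u-t-l)\,dt .
\]
Now apply (\ref{Theta}).
\end{proof}

We are ready to show that Theorem \ref{unique} is exact.

\begin{theorem}\label{exist}
If (\ref{series}) holds, then the functions satisfying (\ref{rate}) at almost every $x\in[a,b]$ are dense in $C([a,b],X)$.
\end{theorem}

\begin{proof}
These functions form a linear space. Finite sums of real functions times fixed vectors are dense in $C([a,b],X)$, so we may take $X=\R$.

Call a function a staircase if it is continuous, of bounded variation, and locally constant on a relatively open set of full measure. Staircases are dense in $C[a,b]$, as one sees by interpolating with rescaled Cantor functions. Fix a staircase $g_0$. We shall construct
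\[
f=g_0+\sum_{j\ge j_0}g_j ,
\]
with $j_0$ as large as we please. The function $g_j$ will consist of thin peaks at the fractions with reduced denominator in $[n_j,n_{j+1})$.

\emph{Step 1: parameters.}
Put
\[
\ell_j=n_j^{-1/(20(p+2))},\qquad w_j=j+\log(1/\varepsilon_{n_{j+3}}),
\]
\[
D_j=\lfloor c_12^j\rfloor,\qquad \eta_j=C_12^{-j}w_j .
\]
By (\ref{series2}), $\sum\eta_j<\infty$. Let $\Pi_j$ be given by Lemma \ref{runge} for $\eta_j$ and $D_j$. Choose first $c_1>0$ small and then $C_1\ge1$ large. Since $\eta_j\ge2^{-j}$ and $w_j\ge j$, for large $j$ we get $\|\Pi_j\|_{\Lip}\le\ell_j^{-1/2}$ and
\begin{equation}\label{Pij}
\Big|\ell_j^{2m}\int_\R\frac{\Pi_j(t/\ell_j)}{|t-x|^p}\,dt-1\Big|\le e^{-w_j}\qquad(x\in F_j),
\end{equation}
where $F_j=\{x\in[a,b]:\dist(x/\ell_j,\Z)\ge3\eta_j\}$. The set $[a,b]\setminus F_j$ has measure $O(\eta_j)$.

\emph{Step 2: construction.}
Fix a staircase $\chi$ on $\R$, supported in $[-1,1]$, with $0\le\chi\le1$ and $\chi(0)=1$. Suppose that a function $T_j$ on $\R$ with $\|T_j\|_{\Lip}\le j^2$ has been chosen. Define
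\[
G_j(t)=-\ell_j^{2m}T_j(t)\Pi_j(t/\ell_j),\qquad
g_j(t)=\sum_\varrho G_j(\varrho)\,\chi\big(n_j^{20}(t-\varrho)\big).
\]
The sum runs over the fractions $\varrho\in[a,b]$ with reduced denominator in $[n_j,n_{j+1})$. There are $O(n_j^4)$ of them, and they are at least $n_j^{-4}$ apart. So the peaks have disjoint supports, and $g_j$ is a staircase of variation $O(n_j^4)$. For large $j$,
\[
\|g_j\|_\infty\le\|G_j\|_\infty\le\ell_j,\qquad\|G_j\|_{\Lip}\le1 .
\]
Thus $f$ will be continuous, and as close to $g_0$ as we wish.

For large $j$ the supports of $G_j$ and $g_j$ are at distance at least $\eta_j\ell_j\ge\ell_j^2$ from $F_j$. Hence, for $t$ in these supports,
\begin{equation}\label{far}
|t-x|^{-p-2}\le n_j^{1/10}\qquad(x\in F_j).
\end{equation}
Since $\|g_j\|_{L_1}=O(n_j^{-16})$, it follows that
\begin{equation}\label{small}
\big\|\Lambda g_j|_{F_j}\big\|_{\Lip}\le n_j^{-10}.
\end{equation}

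We now say how $T_j$ is chosen from the earlier functions $g_i$, where $i=0$ or $j_0\le i<j$. Let $\Omega_i$ be the set where $g_i$ is locally constant, and put $F_0=\emptyset$. The function $\Lambda g_i$ is Lipschitz on compact subsets of $\Omega_i$. Once $g_i$ is defined, we choose compact sets $F_{i,j}\supset F_i$, $j>i$, which increase to $\Omega_i$ so slowly that $\|\Lambda g_i|_{F_{i,j}}\|_{\Lip}\le j$. This is possible by (\ref{small}). We extend each of these restrictions to $\R$ with the same norm, and let $T_j$ be the sum of the extensions over $i<j$. Then $\|T_j\|_{\Lip}\le j^2$, as required.

By the Borel--Cantelli lemma, almost every $x\in(a,b)$ lies in all $\Omega_i$ and in all but finitely many $F_i$. Fix such an $x$; constants may now depend on it. Put $\gamma=\sum_i\Lambda g_i(x)$. For large $j$,
\[
T_j(x)=\sum_{i<j}\Lambda g_i(x)=\gamma+O(n_j^{-10}).
\]
We claim that
\begin{equation}\label{field}
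\int_a^b\frac{G_j(t)}{|t-x|^p}\,dt=-\gamma+O(e^{-w_j}+\ell_j^{1/4}).
\end{equation}
Indeed, extending the integral to $\R$ changes it by $O(\ell_j)$. Replacing $T_j(t)$ by $T_j(x)$ changes it by at most
\[
j^2\ell_j^{2m-1/2}\int_{|t-x|\ge\eta_j\ell_j}|t-x|^{-2m}dt=O(\ell_j^{1/4}).
\]
Then (\ref{Pij}) gives (\ref{field}).

\emph{Step 3: the error at $x$.}
We have
\[
2n^{2m}A_n^*(1,x)\,(A_n(f,x)-f(x))=\sum_j\Sigma_j,
\]
where
\[
\Sigma_j=\frac1n\sum_{k/n\in[a,b]}\Big(g_j\Big(\frac kn\Big)-g_j(x)\Big)\,2n^p\Phi(nx-k).
\]
By (\ref{tail}), the weight $2n^p\Phi(nx-k)$ differs from $|k/n-x|^{-p}$ by at most $Cn^{-2}|k/n-x|^{-p-2}$. Let $n$ be large, and let $j_1$ be the least index with $n_{j_1}>n^{1/8}$. Then $n_{j_1}\le n^{1/4}$.

For $j<j_1$ we treat $\Sigma_j$ as a Riemann sum. By (\ref{far}) and the bound on the variation of $g_j$,
\[
\Sigma_j=\Lambda g_j(x)+O(n^{-1}n_j^{4+1/10}).
\]
The finitely many indices with $x\notin F_j$ only affect the constant. With (\ref{small}) we get
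\begin{equation}\label{low}
\sum_{j<j_1}\Sigma_j=\gamma+O(n^{-1/3}).
\end{equation}

For $j\ge j_1$ we have $x\in F_j$, $g_j(x)=0$ and $n<n_j^8$. A node $k/n$ can lie under a peak of $g_j$ only at its centre $\varrho$, because otherwise $|k/n-\varrho|\ge1/(nn_{j+1})>n_j^{-10}$. Let $j(d)$ be the index with $n_{j(d)}\le d<n_{j(d)+1}$. Grouping the nodes by their reduced denominators and using (\ref{far}), we find
\[
\sum_{j\ge j_1}\Sigma_j=\frac1n\sum_{\substack{d\mid n\\ d\ge n_{j_1}}}\ \sum_{\substack{\gcd(k,d)=1\\ k/d\in[a,b]}}\frac{G_{j(d)}(k/d)}{|k/d-x|^p}+O(n^{-1}).
\]
The function $G_{j(d)}(t)|t-x|^{-p}$ has supremum and variation $O(n^{1/10})$ on $[a,b]$, and $n$ has $O(n^{1/10})$ divisors. By M\"obius inversion, the inner sum therefore equals $\nu(d)$ times the integral in (\ref{field}), up to an error $O(n^{1/5})$. Here $\nu$ is Euler's totient function. Now $\sum_{d\mid n}\nu(d)=n$, and the divisors $d<n_{j_1}$ contribute at most $n^{1/2}$ to this sum. Also $e^{-w_j}\le\varepsilon_n$ for $j\ge j_1$, since $n<n_j^8=n_{j+3}$. Consequently
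\begin{equation}\label{high}
\sum_{j\ge j_1}\Sigma_j=-\gamma+O(\varepsilon_n+n^{-c}).
\end{equation}

Adding (\ref{low}) and (\ref{high}) and using (\ref{pu}), we obtain
\[
A_n(f,x)-f(x)=O\big(n^{-2m}(\varepsilon_n+n^{-c})\big).
\]
Finally, (\ref{series2}) implies $\log(1/\varepsilon_n)=o(\log n)$, so $n^{-c}=O(\varepsilon_n)$.
\end{proof}

\begin{remark}
Take $\varepsilon_n=1/\log n$ for $n\ge3$. Theorem \ref{exist} gives nonconstant functions with error $o(n^{-2m})$ on a set of full measure. By Theorem \ref{category}, that set is always of first category. The functions we construct are far from smooth, and we do not determine the threshold within smoother classes.
\end{remark}

Our last statement records the threshold in explicit form.

\begin{corollary}
Let $X\ne\{0\}$ and $\alpha>0$. A nonconstant $f\in C([a,b],X)$ with
\[
\|A_n(f,x)-f(x)\|=O\big(n^{-2m-(\log\log n)^{-\alpha}}\big)
\]
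on a set of positive measure exists if and only if $\alpha>1$. In particular, for every nonconstant $f\in C([a,b],X)$ and every $\delta>0$,
\[
\limsup_{n\to\infty}\,n^{2m+\delta}\|A_n(f,x)-f(x)\|=\infty\qquad\text{for almost every }x\in[a,b].
\]
\end{corollary}

\begin{proof}
The sequence $\varepsilon_n=n^{-(\log\log n)^{-\alpha}}$ is eventually decreasing. For it, the terms of (\ref{series}) are $1/(n\log n\,(\log\log n)^\alpha)$. Apply Theorems \ref{unique} and \ref{exist}.
\end{proof}

\end{document}
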